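\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,theorem}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\fin}{\hfill$\blacksquare$}
\newcommand{\step}[1]{\bigskip\noindent{\bf #1}\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark}}

\title{Optimal Shapes in Heat Conduction with Contact Resistance:\\ A Sharp Law for the Charging Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to distribute a given amount of a good conductor in a planar heat storage unit so as to minimize its mean charging time. The storage material may melt, and the two materials are separated by a contact resistance $R$. Shapes of any topology are allowed. We prove that the best value achievable with an interface of length at most $P$ is $J_*+RQ^2/P+o(1/P)$. Here $J_*$ is the relaxed optimum for perfect contact, and $Q$ is the total variation of a measure $\mu$ describing the heat exchanged between the materials. We also prove that the interface of every asymptotically optimal design is distributed according to $|\mu|/Q$. The result holds in every smooth domain and in the square. With latent heat it requires a non-degeneracy condition, which we verify for small volume fractions of a good conductor. In the square we obtain closed formulas, and at least half of the interface concentrates on the heated wall.
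\end{abstract}

\section{Introduction}

Phase change materials store much heat but conduct it poorly. Storage units are therefore equipped with metallic capsules or fins, and one would like to know which arrangement of the metal gives the fastest charge. Since the contact between the two materials is imperfect, the answer depends on the amount of interface as well as on the amount of metal.

\medskip
Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim \cite{ADEJM} formulated this question for the heat equation with contact resistance. They computed a shape derivative and used it to position one disc in a square. Shape derivatives for stationary imperfect interfaces are used in \cite{ABG,WBC}, and fins for latent heat storage are computed by topology optimization in \cite{Piz}. These descent methods do not identify the global optimum. Global information is available for effective conductivities, through bounds and size effects \cite{LV,TR,Lip}, and for a one-dimensional fin model, where oscillating profiles prevent the existence of an optimal shape \cite{MNP}.

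\medskip
For perfect contact, the relaxation of compliance problems by laminates goes back to Murat and Tartar \cite{MT}, and a perimeter penalization restores existence \cite{AB}. The price of limiting the perimeter is more delicate. In elasticity, Kohn and Wirth \cite{KW} and Potthoff and Wirth \cite{PW} determined it up to multiplicative constants, for boxes under a uniform load.

\medskip
In this article we determine this price in the presence of a contact resistance, with its exact constant and in general planar domains. We also identify the distribution of the optimal interfaces. To our knowledge neither was known, even for the square of \cite{ADEJM}. The main difficulty is the upper bound. One must approximate the relaxed design without letting the heat cross the interface more often than necessary, although this design is not known to be smooth. We prove that the relaxed state is $C^1$ up to the boundary, and we place one fin in each of its thin stream tubes.

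\medskip
Several ingredients have earlier origins. Integration in time is Duvaut's transformation \cite{Duv}, and our cost is a mean action time in the spirit of \cite{MW}. The reduction of a contact resistance by corrugation is a known homogenization effect \cite{DP}. The use of the Cauchy--Schwarz inequality on the interface parallels Buttazzo's treatment of optimal insulation, see \cite{CNT}. For related relaxed problems, $H^2$ estimates are due to Casado-D\'{\i}az \cite{CD}. Interior $C^1$ regularity for planar convex functionals with singular integrands is due to De Silva and Savin \cite{DS}.

\medskip
Section \ref{S2} contains the model, the main result, the case of the square and the proof. In Section \ref{S3} we evaluate the formulas for the parameters of \cite{ADEJM}.

\section{Mathematical setting and results}\label{S2}

\subsection{Statement of the problem}

We write $\partial\Omega=\Gamma_0\cup\Gamma_n$, where $\Gamma_0$ is heated and $\Gamma_n=\partial\Omega\setminus\Gamma_0$ is insulated. We consider two geometries:
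\begin{itemize}
\item $\Omega\subset\mathbb R^2$ is bounded, connected and of class $C^\infty$, and $\Gamma_0$ is a non-empty union of components of $\partial\Omega$;
\item $\Omega=(0,1)^2$ and $\Gamma_0=(0,1)\times\{0\}$.
\end{itemize}
The conductor fills a smooth open set $\O\Subset\Omega$, possibly disconnected, with characteristic function $\chi_\O$. It has conductivity $\kappa>1$ and heat capacity $c\in[0,1]$. The storage material fills $\S=\Omega\setminus\overline\O$. It has unit conductivity and capacity, latent heat $L\geq0$ and melting temperature $U_F\in(0,U_M)$. With $H$ the Heaviside graph, $n$ the outward normal to $\S$ and $R>0$, the temperature $u$ and the enthalpy $e$ solve
\begin{equation}\label{heat}
\left\{\begin{array}{ll}
\partial_te-\Delta u_\S=0,\quad e\in u_\S+LH(u_\S-U_F),&\text{in }(0,\infty)\times\S,\\[1mm]
\partial_te-\kappa\Delta u_\O=0,\quad e=cu_\O,&\text{in }(0,\infty)\times\O,\\[1mm]
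\partial_nu_\S=\kappa\partial_nu_\O=(u_\O-u_\S)/R,&\text{on }(0,\infty)\times\partial\O,\\[1mm]
u_\S=U_M\text{ on }\Gamma_0,\quad\partial_nu_\S=0\text{ on }\Gamma_n,\quad e(0,\cdot)=0.
\end{array}\right.
\end{equation}
The model of \cite{ADEJM} is $L=0$, $c=1$. The enthalpies at equilibrium are $f_\S=U_M+L$ and $f_\O=cU_M$. For $0\leq\vartheta\leq1$ we set
$$b=f_\S-f_\O\in[0,f_\S],\qquad f_\vartheta=f_\S-b\vartheta,\qquad k_\vartheta=1+(\kappa-1)\vartheta.$$

Let $H^1_\O(\Omega)$ be the space of $z=(z_\S,z_\O)\in H^1(\S)\times H^1(\O)$ vanishing on $\Gamma_0$, and let $V$ be the space of $z\in H^1(\Omega)$ vanishing on $\Gamma_0$. We write $\nabla z$ for the piecewise gradient, $[z]=z_\O-z_\S$, and
$$\A_\O(v,z)=\int_\Omega k_{\chi_\O}\nabla v\cdot\nabla z+\frac1R\int_{\partial\O}[v][z]\,d\sigma.$$
The Sobolev--Poincar\'e inequality in $BV(\Omega)$ gives a constant $C_0$, independent of $\O$, such that
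\begin{equation}\label{BV}
\|z\|_2\leq C_0\Big(\|\nabla z\|_2+\int_{\partial\O}|[z]|\,d\sigma\Big),\qquad z\in H^1_\O(\Omega).
\end{equation}
In particular $\A_\O$ is coercive.

By a solution of \eqref{heat} we mean a pair $(u,e)$ obeying the two constitutive laws, with $0\leq u\leq U_M$, $U_M-u\in L^2_{loc}([0,\infty);H^1_\O(\Omega))$ and, for a.e.\ $t$,
$$\A_\O(W(t),z)=\int_\Omega e(t)z\quad\forall z\in H^1_\O(\Omega),\qquad W(t)=\int_0^t(U_M-u).$$
For the existence theory of such problems see \cite{Vis}; we only use the properties just listed. Our cost is the (unnormalized) mean charging time
$$J(\O)=\int_0^\infty\!\!\int_\Omega f_{\chi_\O}\,(U_M-u)\,dx\,dt.$$

Although \eqref{heat} is nonlinear, $J$ is given by a linear problem. Since $e$ is bounded, $W(t)$ is bounded in $H^1_\O(\Omega)$, so $U_M-u$ is integrable on $(0,\infty)\times\Omega$. Along a sequence $t_j\to\infty$ we thus have $u(t_j)\to U_M$ a.e.\ and $e(t_j)\to f_{\chi_\O}$ in $L^2$. Hence $w_\O=W(\infty)$ satisfies
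\begin{equation}\label{wO}
\A_\O(w_\O,z)=\int_\Omega f_{\chi_\O}z\quad\forall z\in H^1_\O(\Omega),\qquad
J(\O)=\A_\O(w_\O,w_\O)=\max_z\Big(2\int_\Omega f_{\chi_\O}z-\A_\O(z,z)\Big).
\end{equation}

Fix $0<m<|\Omega|$. Let $\Uad$ be the class of smooth open sets $\O\Subset\Omega$ with $|\O|\leq m$, and let $\Per(\O)$ be the length of $\partial\O$. The quantity we study is
$$J_P=\inf\{J(\O):\ \O\in\Uad,\ \Per(\O)\leq P\}.$$

\begin{remark}
Let $L=0$. Taking $z=W'(t)$ in $\A_\O(w_\O-W(t),z)=\int(f_{\chi_\O}-e(t))z$ and integrating in time gives
$$J(\O)=2\int_0^\infty\Big(\int_\S|u_\S-U_M|^2+c\int_\O|u_\O-U_M|^2\Big)dt.$$
Up to the factor $2$, this is the functional of \cite{ADEJM} with infinite horizon if $c=0$, and its extension to both materials if $c=1$.\fin
\end{remark}

\subsection{The price of a finite interface: main result}\label{S22}

We first recall the relaxed problem for perfect contact \cite{MT}. Let $\Theta=\{\vartheta\in L^\infty(\Omega;[0,1]):\int\vartheta\leq m\}$ and
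$$E(\vartheta,z)=\int_\Omega\big(2f_\vartheta z-k_\vartheta|\nabla z|^2\big),\qquad J_*=\min_{\vartheta\in\Theta}\max_{z\in V}E(\vartheta,z).$$
This problem is convex and does not involve $R$. A minimizer $\theta$ exists by weak-$*$ lower semicontinuity. Its state $w\in V$ solves
\begin{equation}\label{state}
\int_\Omega k_\theta\nabla w\cdot\nabla z=\int_\Omega f_\theta z\qquad\forall z\in V,
\end{equation}
and is bounded and positive in $\Omega$. Set
$$G=(\kappa-1)|\nabla w|^2+2bw,\qquad\ell=\inf\{t\geq0:|\{G>t\}|\leq m\}.$$
Differentiating along segments of $\Theta$ gives the necessary and sufficient optimality condition
\begin{equation}\label{saddle}
E(\vartheta,w)-E(\theta,w)=\int_\Omega(\theta-\vartheta)G\geq0\qquad\forall\vartheta\in\Theta.
\end{equation}
If $\theta'$ is another minimizer, \eqref{saddle} shows that $w$ maximizes $E(\theta',\cdot)$. Thus $w$, $G$ and $\ell$ are the same for all minimizers, and each of them satisfies
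\begin{equation}\label{bath}
\theta=1\text{ on }\{G>\ell\},\qquad\theta=0\text{ on }\{G<\ell\},\qquad\int_\Omega\theta=m\ \text{ if }\ell>0.
\end{equation}

The following condition keeps the conductor away from the critical points of $w$:
\begin{equation}\label{N}
\ell>2b\,\|w\|_\infty.\tag{N}
\end{equation}
The net heat received by the conductor through the interface is described by
\begin{equation}\label{mu}
\langle\mu,\zeta\rangle=\int_\Omega\theta\,\big(f_\O\zeta-\kappa\nabla w\cdot\nabla\zeta\big),\qquad\zeta\in\operatorname{Lip}(\overline\Omega).
\end{equation}

\begin{theorem}\label{main}
If $L=0$ and $c=1$, condition \eqref{N} holds for all $\kappa$ and $m$. For arbitrary $L$ and $c$, it holds whenever $m+(\kappa-1)^{-1}\leq\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\Omega$ and $\Gamma_0$.

Assume \eqref{N}. Then $\theta$ is unique, $w\in H^2(\Omega)\cap C^1(\overline\Omega)$, and $\mu$ is a measure on $\overline\Omega$ with total variation $Q\in(0,\infty)$. For every $R>0$ the following hold.
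\begin{itemize}
\item[(i)] The infimum of $J$ on $\Uad$ equals $J_*$ and is not attained.
\item[(ii)] As $P\to\infty$,
\begin{equation}\label{law}
J_P=J_*+\frac{R\,Q^2}{P}+o\Big(\frac1P\Big).
\end{equation}
\item[(iii)] Let $\O_P\in\Uad$ satisfy $\Per(\O_P)\leq P$ and $J(\O_P)=J_P+o(1/P)$. Then $\chi_{\O_P}\rightharpoonup\theta$ weakly-$*$ in $L^\infty(\Omega)$, and
$$\frac1P\int_{\partial\O_P}\zeta\,d\sigma\to\frac1Q\int_{\overline\Omega}\zeta\,d|\mu|\quad\forall\zeta\in C(\overline\Omega),\qquad
\frac1P\int_{\partial\O_P}\big(P\,|[w_{\O_P}]|-RQ\big)^2d\sigma\to0.$$
\end{itemize}
\end{theorem}

The proof is given in Section \ref{S24}. Statement (iii) is a design rule: interface must be supplied in proportion to the heat exchanged, so that the time-integrated temperature jump has asymptotically constant modulus $RQ/P$.

\begin{remark}
The cost with perfect contact lies between $J_*$ and the cost with any $R>0$. Its excess is therefore $o(1/P)$, and every positive resistance changes the order of the excess. The proof also gives the penalized form of \eqref{law}:
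$$\inf_{\O\in\Uad}\big(J(\O)+\varepsilon\Per(\O)\big)=J_*+2Q\sqrt{R\varepsilon}+o(\sqrt\varepsilon).$$
Here the upper bound follows from \eqref{law} and the lower bound from \eqref{low} below. We do not treat finite time horizons, dimension three, or the case where \eqref{N} fails.\fin
\end{remark}

\subsection{Closed formulas when $\Omega$ is the square}\label{S23}

Let $\kappa>2$ and $\beta=b/(\kappa-1)$, so that $\beta<f_\S$. Given $y_0\in(0,1)$, define two functions of $x_2$ by $w(0)=0$ and
$$w'(x_2)=\begin{cases}f_\S(1-y_0)+\beta(y_0-x_2),&x_2\leq y_0,\\ f_\S(1-x_2),&x_2\geq y_0,\end{cases}
\qquad\theta=\frac{(f_\S-\beta)\,(w(y_0)-w)_+}{(\kappa-1)\,w'^2}.$$
The function $\theta$ is non-increasing, and we assume $\theta(0)\leq1$. Differentiation shows that $-(k_\theta w')'=f_\theta$, and that $G$ is constant on $(0,y_0)$ and strictly decreasing on $(y_0,1)$. By \eqref{saddle}, this is the relaxed optimum for the volume
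$$m=\int_0^1\theta=\frac{(f_\S-\beta)\,y_0^2}{2(\kappa-1)\,w'(0)}.$$
Condition \eqref{N} holds because $\ell=G(0)>G(1)=2bw(1)$.

The measure $\mu$ has total mass $f_\O m$, and its density on $\Gamma_0$ is $\kappa\theta(0)w'(0)$. Its density in $\Omega$ is $f_\O\theta-\frac\kappa{\kappa-1}(f_\theta-\beta)$ for $x_2<y_0$, and zero above. This expression is affine in $\theta$ and non-positive at both ends of the interval $[0,\min\{1,(f_\S-\beta)/(2b)\}]$, which contains the values of $\theta$. Hence
\begin{equation}\label{square}
J_*=\int_0^1k_\theta w'^2,\qquad Q=2\kappa\theta(0)w'(0)-f_\O m,\qquad\frac{|\mu|(\Gamma_0)}Q=\frac12+\frac{f_\O m}{2Q}.
\end{equation}
The designs constructed below are then corrugated vertical fins of profile $\theta$, which are triangular when $b=0$. In every asymptotically optimal design, at least half of the interface concentrates on $\Gamma_0$. The reason is that $\O\Subset\Omega$, so the heat has to cross the interface to enter the fins.

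\subsection{Proof of Theorem \ref{main}}\label{S24}

Steps 1--3 concern the relaxed problem. Step 4 gives the lower bound, and Steps 5--7 construct the designs.

\step{Step 1: Verification of \eqref{N}.}

Let $b=0$ and suppose that $\ell=0$. By \eqref{bath}, $\theta=1$ wherever $\nabla w\neq0$, so $-\kappa\Delta w=f_\S>0$. Then $\nabla w\neq0$ a.e.\ and $\theta\equiv1$, which contradicts $m<|\Omega|$.

For general $b$, set $\lambda_+=(\ell/(\kappa-1))^{1/2}$. By \eqref{state} and \eqref{bath},
\begin{equation}\label{lap}
\int_\Omega\nabla w\cdot\nabla z=\frac1\kappa\int_\Omega f_\theta z+\frac{\kappa-1}\kappa\int_\Omega(1-\theta)\nabla w\cdot\nabla z\quad\forall z\in V,\qquad(1-\theta)|\nabla w|\leq\lambda_+.
\end{equation}
Stampacchia's estimate \cite{Sta} gives $\|w\|_\infty\leq C(\lambda_++f_\S/\kappa)$. In this step $C$ depends only on $\Omega$ and $\Gamma_0$. If \eqref{N} fails, then $(\kappa-1)\lambda_+^2\leq2f_\S\|w\|_\infty$. It follows that $\lambda_++\|w\|_\infty\leq Cf_\S/(\kappa-1)$, and so $J_*=\int f_\theta w\leq Cf_\S^2/(\kappa-1)$.

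Now test \eqref{state} with $z_0=\operatorname{dist}(\cdot,\Gamma_0)$ and use $f_\theta\geq f_\S(1-\theta)$. For $m\leq|\Omega|/2$ we get
$$\frac{f_\S^2}C\leq\Big(\int_\Omega f_\theta z_0\Big)^2\leq J_*\int_\Omega k_\theta\leq Cf_\S^2\Big(m+\frac1{\kappa-1}\Big).$$
This is impossible if $m+(\kappa-1)^{-1}$ is small. From now on we assume \eqref{N}, and constants may depend on all the fixed data.

\step{Step 2: $w\in H^2(\Omega)\cap C^1(\overline\Omega)$ and $\partial_nw=0$ on $\Gamma_n$.}

In the square, a minimizer among functions of $x_2$ satisfies \eqref{saddle}, so $w$ depends only on $x_2$. The flux $q=k_\theta w'=\int_{x_2}^1f_\theta$ is Lipschitz. By \eqref{bath}, $w'$ is the median of $q/\kappa$, $q$ and $((\ell-2bw)/(\kappa-1))^{1/2}$. It is therefore Lipschitz, and the claim follows.

Let now $\Omega$ be smooth. By \eqref{lap} and the $L^p$ theory of the Laplacian, $\nabla w\in L^p$ for all $p<\infty$. Put
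$$v=\Psi(w),\qquad\Psi(t)=\int_0^t\Big(\frac{\kappa-1}{\ell-2bs}\Big)^{1/2}ds.$$
By \eqref{N}, $\Psi$ is a smooth diffeomorphism near the range of $w$, so it suffices to prove the claim for $v$. We have $k_\theta=1$ where $|\nabla v|<1$ and $k_\theta=\kappa$ where $|\nabla v|>1$. Testing \eqref{state} with $\Psi'(w)z$ gives
$$\int_\Omega k_\theta\nabla v\cdot\nabla z=\int_\Omega Fz\quad\forall z\in V,\qquad F=\Psi'(w)f_\theta-k_\theta\Psi''(w)|\nabla w|^2\in L^4.$$

\smallskip\noindent{\it Regularization.}
Let $k^\varepsilon$ be smooth and non-decreasing, equal to $1$ on $[0,1]$ and to $\kappa$ on $[1+\varepsilon,\infty)$. Let $F_\varepsilon\in C^\infty(\overline\Omega)$ tend to $F$ in $L^4$. Let $v_\varepsilon\in V$ solve $-\div(k^\varepsilon(|\nabla v_\varepsilon|)\nabla v_\varepsilon)=F_\varepsilon$ with zero flux on $\Gamma_n$. This equation is uniformly elliptic, so $v_\varepsilon\in C^{1,\alpha}(\overline\Omega)$ by \cite{Lie}, and $v_\varepsilon\in C^\infty(\overline\Omega)$ by Schauder theory.

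The field $X'$ defined by $k^\varepsilon(|X'|)X'=k_\theta\nabla v$ satisfies $|X'-\nabla v|\leq\varepsilon$. Strong monotonicity gives
$$\|\nabla v_\varepsilon-X'\|_2^2\leq\int_\Omega(F_\varepsilon-F)(v_\varepsilon-v)+C\varepsilon,$$
so $v_\varepsilon\to v$ in $H^1$. We write $X=\nabla v_\varepsilon$ and $Y=k^\varepsilon(|X|)X$. All the following bounds are uniform in $\varepsilon$.

\smallskip\noindent{\it The $H^2$ bound.}
Two integrations by parts give
$$-\int_\Omega F_\varepsilon\Delta v_\varepsilon=\int_\Omega\sum_l\partial_lY\cdot\partial_lX+\int_{\partial\Omega}k^\varepsilon\big(\partial_nv_\varepsilon\Delta v_\varepsilon-D^2v_\varepsilon X\cdot n\big)d\sigma.$$
The first integrand on the right is at least $|D^2v_\varepsilon|^2$. Differentiating the boundary conditions tangentially shows that the last bracket equals, up to sign, the curvature times $|X|^2$. The trace inequality $\int_{\partial\Omega}|X|^2\leq\delta\|DX\|_2^2+C_\delta\|X\|_2^2$ then yields $\|v_\varepsilon\|_{H^2}\leq C$.

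\smallskip\noindent{\it Equicontinuity of $X$.}
Fix $x_0\in\overline\Omega$ and a smooth orthonormal frame $(e_1,e_2)$ near $x_0$, with $e_1$ tangent to $\partial\Omega$ if $x_0\in\partial\Omega$. Write $X_i=X\cdot e_i$, $Y_i=Y\cdot e_i$ and $D_i=e_i\cdot\nabla$. For $\{i,j\}=\{1,2\}$ there are smooth fields $a,a'$ such that
\begin{equation}\label{frame}
-D_jY_j=D_iY_i+F_\varepsilon+a\cdot Y,\qquad D_jX_i=D_iX_j+a'\cdot X.
\end{equation}
On $\partial\Omega$ near $x_0$, either $X_i\equiv0$ or $Y_j\equiv0$. For small $\varrho$ let $B=\Omega\cap B(x_0,\varrho)$, and let $t_0$ be the maximum of $X_i$ on the arc $\overline\Omega\cap\partial B(x_0,\varrho)$. We claim that
\begin{equation}\label{maxp}
\sup_BX_i\leq t_0+C\varrho^{1/12}.
\end{equation}

Let $t\geq t_0$, $0<\tau\leq1$ and $B_t=B\cap\{X_i>t\}$. Take $\gamma$ smooth, with $\gamma=0$ below $t$, $0\leq\gamma'\leq1$, $\gamma'=1$ above $t+\tau$ and $|\gamma''|\leq2/\tau$. The form $Y_j\,d\gamma(X_i)$ vanishes along $\partial B$. Stokes' formula and \eqref{frame} give
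\begin{align*}
0&=\int_B\gamma'(X_i)\,(D_iY_jD_jX_i-D_jY_jD_iX_i)\\
&=\int_B\gamma'(X_i)\Big(\sum_lD_iY_lD_iX_l+(a'\cdot X)D_iY_j+(F_\varepsilon+a\cdot Y)D_iX_i\Big).
\end{align*}
The sum is at least $\sum_l(D_iX_l)^2\geq\frac12|\nabla X_i|^2-C|X|^2$. We integrate the second term by parts. There is no boundary term, because $\gamma'(X_i)Y_j=0$ on $\partial B$; note that $t_0\geq0$ when $X_i\equiv0$ on $\partial\Omega$. We obtain
$$\int_{B_{t+\tau}}|\nabla X_i|^2\leq\frac C\tau\int_{B_t}(1+|F_\varepsilon|+|X|^3)(1+|D^2v_\varepsilon|)\leq\frac C\tau|B_t|^{1/4},$$
since the integrand is bounded in $L^{4/3}$. The Sobolev--Poincar\'e inequality in $L^{16}(\Omega)$, applied to $(X_i-t-\tau)_+$ extended by zero outside $B$, gives $|B_{t+2\tau}|\leq C\tau^{-24}|B_t|^2$. Stampacchia's iteration \cite{Sta} then gives $|B_t|=0$ for $t=t_0+C|B|^{1/24}$. This is \eqref{maxp}, and the same argument applies to $-X_i$.

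By the $H^2$ bound and the Courant--Lebesgue lemma, for small $\delta$ there is $\varrho\in(\delta,\sqrt\delta)$ such that $X_1$ and $X_2$ oscillate by at most $C|\log\delta|^{-1/2}$ on the arc. By \eqref{maxp}, the same holds in $\Omega\cap B(x_0,\delta)$. So $\nabla v_\varepsilon$ is equicontinuous at every point of $\overline\Omega$, and it converges uniformly. This proves the claim of Step 2.

\step{Step 3: Uniqueness of $\theta$, and the measure $\mu$.}

Let $\xi$ be the difference of two minimizers, extended by zero to $\mathbb R^2$. Subtract their equations \eqref{state} and take $z=w\varphi$ with $\varphi\in C_c^\infty(\mathbb R^2)$. This gives
$$\div(\xi Z)=\xi\,G_1\ \text{ in }\mathcal D'(\mathbb R^2),\qquad G_1=(\kappa-1)|\nabla w|^2+bw,$$
where $Z\in H^1(\mathbb R^2)^2$ extends $(\kappa-1)w\nabla w$. Bounded solutions of a transport equation with an $H^1$ field can be renormalized, by the commutator lemma of DiPerna and Lions \cite[Lemma II.1]{DL}. Hence $\div(|\xi|Z)=|\xi|G_1$, and so $\int|\xi|G_1=0$. By \eqref{bath}, $\xi$ vanishes outside $\{G=\ell\}$, and on that set $G_1\geq\ell/2>0$. Thus $\xi=0$.

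The bounded field $\theta\nabla w$ has divergence $-(f_\theta+\Delta w)/(\kappa-1)\in L^2$, so it has a bounded normal trace. Therefore $\mu$ is the sum of a measure with bounded density on $\partial\Omega$ and of the function
$$\mu_\Omega=f_\O\theta+\kappa\div(\theta\nabla w)\in L^2(\Omega).$$
By \eqref{bath} and \eqref{N},
\begin{equation}\label{K}
\theta=0\ \text{ outside }K=\{x\in\overline\Omega:|\nabla w|\geq\lambda\},\qquad\lambda=\Big(\frac{\ell-2b\|w\|_\infty}{\kappa-1}\Big)^{1/2}>0.
\end{equation}
If $\mu$ were zero, $\zeta=1$ in \eqref{mu} would give $f_\O=0$. Then $\zeta=w$ would give $0=\int\theta|\nabla w|^2\geq\lambda^2m$. So $0<Q<\infty$.

\step{Step 4: The lower bound.}

Let $\O\in\Uad$. Since $[w]=0$, expanding $\A_\O(w_\O-w,w_\O-w)$ with \eqref{wO} gives
\begin{equation}\label{gap}
J(\O)-J_*=\big(E(\chi_\O,w)-J_*\big)+\int_\Omega k_{\chi_\O}|\nabla w_\O-\nabla w|^2+\frac1R\int_{\partial\O}[w_\O]^2d\sigma.
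\end{equation}
The three terms are non-negative by \eqref{saddle}, so $J(\O)\geq J_*$.

Suppose that $J(\O_j)\to J_*$. Then $\nabla w_{\O_j}\to\nabla w$ in $L^2$. Let $\theta'$ be a weak-$*$ limit point of $\chi_{\O_j}$. Passing to the limit in \eqref{wO} with $z\in V$ shows that $w$ is the state of $\theta'$, and \eqref{gap} gives $E(\theta',w)=J_*$. So $\theta'$ is a minimizer, and $\chi_{\O_j}\rightharpoonup\theta$ by Step 3. Now take $z=\zeta\chi_{\O_j}$ in \eqref{wO}, with $\zeta$ Lipschitz:
\begin{equation}\label{tomu}
\frac1R\int_{\partial\O_j}[w_{\O_j}]\zeta\,d\sigma=\int_{\O_j}\big(f_\O\zeta-\kappa\nabla w_{\O_j}\cdot\nabla\zeta\big)\longrightarrow\langle\mu,\zeta\rangle.
\end{equation}
Hence $\liminf\frac1R\int_{\partial\O_j}|[w_{\O_j}]|\geq Q$. The Cauchy--Schwarz inequality and \eqref{gap} give
\begin{equation}\label{low}
\liminf_{j\to\infty}\ \Per(\O_j)\,\big(J(\O_j)-J_*\big)\geq RQ^2.
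\end{equation}
Applied to a constant sequence, this shows that no $\O\in\Uad$ has $J(\O)=J_*$.

\step{Step 5: From a heat flux to an admissible design.}

The next lemma reduces the upper bound to finding a flux which crosses the interface as little as possible.

\begin{lemma}\label{corr}
Let $\chi$ be a characteristic function with $0<\int\chi<m$. Let $p\in L^2(\Omega)^2$ and $r\in L^2(\Omega)$ satisfy
\begin{equation}\label{flux}
\int_\Omega p\cdot\nabla z=\int_\Omega(f_\chi-r)z\qquad\forall z\in V.
\end{equation}
Let $\alpha>C_0\|r\|_2$. Suppose that $\zeta_j\in H^1_0(\Omega)$, $0\leq\zeta_j\leq1$, $\zeta_j\to\chi$ in $L^1$, and
$$\limsup_{j\to\infty}\int_\Omega\big(|p\cdot\nabla\zeta_j|+\alpha|\nabla\zeta_j|\big)<A.$$
Then, for every $P>A/\alpha$,
$$J_P\leq\Big(\|k_\chi^{-1/2}p\|_2+C_0\|r\|_2\Big)^2+\frac{RA^2}P.$$
\end{lemma}

\noindent{\it Proof.} We first show that if $\O\Subset\Omega$ is smooth with $|\O|<m$, and $\rho>1$ is smooth on $\partial\O$ with $\int\rho\,d\sigma<P$, then
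\begin{equation}\label{rough}
J_P\leq\max_{z\in H^1_\O(\Omega)}\Big(2\int_\Omega f_{\chi_\O}z-\int_\Omega k_{\chi_\O}|\nabla z|^2-\frac1R\int_{\partial\O}\rho\,[z]^2d\sigma\Big).
\end{equation}
Replace each component of $\partial\O$, of length $l$ and arclength $\sigma$, by the normal graph of $i^{-1}a(\sigma)\sin(2\pi i\sigma/l)$, where $i$ is a large integer. The smooth amplitude $a>0$ is determined by
$$\int_0^1\big(1+(2\pi a/l)^2\cos^2(2\pi y)\big)^{1/2}dy=\rho.$$
The resulting smooth sets can be written $\O^i=\Phi_i(\O)$, with maps $\Phi_i$ that are uniformly bi-Lipschitz and equal to the identity outside a $C/i$-neighborhood of $\partial\O$. Their length elements on $\partial\O$ tend to $\rho$ weakly-$*$ in $L^\infty$. So $\O^i\in\Uad$ and $\Per(\O^i)\leq P$ for large $i$.

By coercivity of $\A_\O$, the functions $w_{\O^i}\circ\Phi_i$ are bounded in $H^1_\O(\Omega)$. A subsequence converges weakly, and its traces converge strongly in $L^2(\partial\O)$. In the expression $J(\O^i)=2\int f_{\chi_{\O^i}}w_{\O^i}-\A_{\O^i}(w_{\O^i},w_{\O^i})$, the linear term and the interface term therefore converge. The bulk energy is lower semicontinuous, as one sees by restricting it to the complement of a neighborhood of $\partial\O$. This proves \eqref{rough}.

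By density we may assume $\zeta_j\in C_c^\infty(\Omega)$. By the coarea formula, for large $j$ the levels $\tau\in(0,1)$ such that
$$\int_{\{\zeta_j=\tau\}}\varphi\,d\sigma<A,\qquad\varphi=|p\cdot n|+\alpha,$$
form a set of measure bounded below. Moreover $\int_0^1\|\chi_{\{\zeta_j>\tau\}}-\chi\|_1d\tau=\|\zeta_j-\chi\|_1\to0$. Almost every level is regular. On almost every level, $p\cdot n$ is square integrable and is the normal trace of $p$, as follows by mollifying $p$ and using the coarea formula again. We can thus choose levels with all these properties such that $\O_j=\{\zeta_j>\tau_j\}$ satisfies $\chi_j:=\chi_{\O_j}\to\chi$ in $L^1$.

Put $r_j=r+f_{\chi_j}-f_\chi$. For large $j$ we have $|\O_j|<m$ and $C_0\|r_j\|_2<\alpha$. For $z\in H^1_{\O_j}(\Omega)$, Green's formula and \eqref{BV} give
\begin{align*}
\int_\Omega f_{\chi_j}z&=\int_\Omega(p\cdot\nabla z+r_jz)+\int_{\partial\O_j}p\cdot n\,[z]\,d\sigma\\
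&\leq\Big(\|k_{\chi_j}^{-1/2}p\|_2+C_0\|r_j\|_2\Big)\|k_{\chi_j}^{1/2}\nabla z\|_2+\int_{\partial\O_j}\varphi\,|[z]|\,d\sigma.
\end{align*}
So the maximum in \eqref{rough} for $\O_j$ is at most the square of the bracket plus $R\int\varphi^2/\rho$. The choice $\rho=P\varphi/A$ satisfies $\rho\geq P\alpha/A>1$, $\int\rho<P$ and $\int\varphi^2/\rho<A^2/P$. These inequalities persist after a slight mollification of $\rho$. We conclude by letting $j\to\infty$.\fin

\step{Step 6: Stream tubes.}

Let $U=\{x\in\overline\Omega:|\nabla w|>\lambda/2\}$. A \emph{streamline} is a solution in $U$ of $\dot x=\nabla w/|\nabla w|^2$, parametrized so that $w(x(t))=t$. Level lines of $w$ are oriented by $\nabla^\perp w$, the rotation of $\nabla w$ by $\pi/2$.

Near each point of $U$ there are $C^1$ coordinates $(t,y)$ with $t=w$ and $\nabla^\perp w\cdot\nabla y>0$. Near $\Gamma_n$ we take $y=\pm\operatorname{dist}(\cdot,\Gamma_n)$. In these coordinates the streamlines solve $y'=\phi(t,y)$, where $\phi=\nabla w\cdot\nabla y/|\nabla w|^2$ is continuous and vanishes on $\Gamma_n$. They exist by Peano's theorem.

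Consider a region $\T\subset U$ swept out by level arcs $\Lambda_t\subset\{w=t\}$ which join one streamline to another. We call these arcs \emph{sections} and the two streamlines \emph{walls}. For $x\in\Lambda_t$, let $\Lambda^-(x)$ be the part of $\Lambda_t$ preceding $x$, and set
$$I[g](x)=\int_{\Lambda^-(x)}\frac{g}{|\nabla w|}d\sigma,\qquad\bar I[g](t)=\int_{\Lambda_t}\frac g{|\nabla w|}d\sigma,\qquad\text{so that}\quad\int_\T g=\int\bar I[g]\,dt.$$
We claim that if $\vartheta\in L^\infty$ and $g=\div(\vartheta\nabla w)\in L^2$, then, in the sense of distributions,
\begin{equation}\label{calc}
\nabla I\big[\vartheta|\nabla w|^2\big]=\vartheta\nabla^\perp w+I[g]\,\nabla w,\qquad\frac d{dt}\bar I\big[\vartheta|\nabla w|^2\big]=\bar I[g].
\end{equation}

We only need the case where each section lies in a chart, and the claim is local in $t$. Write $dx=\jmath\,dt\,dy$ and $\varpi=\vartheta\jmath|\nabla w|^2$. On level lines $\jmath\,dy=d\sigma/|\nabla w|$, and the equation for $g$ reads
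$$\partial_t\varpi+\partial_y(\phi\varpi)=\jmath g.$$
This remains true after multiplying $\varpi$ and $g$ by the characteristic function of $\{y>y_1(t)\}$, where $y_1$ is a streamline. Indeed, the cut-off $\min\{1,(y-y_1(t))_+/\delta\}$ produces an error bounded by $C\sup_{|y-y_1(t)|\leq\delta}|\phi(t,y)-\phi(t,y_1(t))|$, which tends to zero. By subtraction, the equation holds for $\varpi$ and $g$ extended by zero across both walls. Integrating in $y$ gives the second identity in \eqref{calc}. It also shows that $I[\vartheta|\nabla w|^2]$ has differential $\varpi(dy-\phi\,dt)+I[g]\,dt$, which is the first identity.

Apply \eqref{calc} with $\vartheta=k_\theta$ between two streamlines $y_1\leq y_2$ of a chart; they are allowed to touch. The flux $\Phi=\bar I[k_\theta|\nabla w|^2]$ is comparable to $y_2-y_1$, and $|\Phi'|=\bar I[f_\theta]\leq C\Phi$. By Gronwall's lemma, the widths at any two levels are comparable. Since the minimum and maximum of two solutions are solutions, streamlines are unique. Their local flow is bi-Lipschitz in $y$.

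\begin{lemma}\label{tubes}
For small $h>0$ there are at most $C/h$ disjoint regions $\T$ as above, called tubes, whose closures cover $K$ and whose sections have length at most $h$. Each of the two closed end sections of a tube is either disjoint from $K$ or contained in $\overline{\Gamma_0}$.
\end{lemma}

\noindent{\it Proof.} Cover $K$ by the interiors, relative to $\overline\Omega$, of finitely many compact boxes $\{t_1\leq t\leq t_2,\ y_1(t)\leq y\leq y_2(t)\}\subset U$ whose sides are streamlines. The boxes do not depend on $h$. By the comparison of widths, each box can be cut into strips with level arcs of length at most $h$, using at most $C/h$ streamlines including its sides. Extend all these to maximal streamlines in $U$. This gives a family $\mathcal F$ of at most $C/h$ disjoint curves.

By uniqueness, a curve of $\mathcal F$ which meets a box crosses it from $t_1$ to $t_2$. Thus $\mathcal F$ divides the level arcs of the boxes into sections, and two sections which overlap coincide. A section is determined by its level and by the curve of $\mathcal F$ on which it starts. For a given curve, these levels form a union of closed intervals, at most one per box. Each connected component of this union defines a tube.

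Suppose that a closed end section meets $K$. Then it meets the relative interior of a box, so it is a section of that box. The tube would continue beyond it, unless it lies in $\overline{\Gamma_0}$.\fin

\medskip
By the Cauchy--Schwarz inequality on the sections, in each tube we have
\begin{equation}\label{Ih}
\|I[g]\|_{L^2(\T)}+\|\bar I[g]\circ w\|_{L^2(\T)}\leq Ch\|g\|_{L^2(\T)}.
\end{equation}

\step{Step 7: One fin in each tube.}

By Step 2, $G\in H^1(\Omega)\cap C(\overline\Omega)$. Since $\nabla G=0$ a.e.\ on the closed set $M=\{G=\ell\}$,
$$\omega=\omega(h)=h+\|\nabla G\|_{L^2(\{\operatorname{dist}(\cdot,M)\leq h\})}\longrightarrow0\qquad\text{as }h\to0.$$
To leave room in the volume constraint, set $s=1-h\sqrt\omega$, $\vartheta=s\theta$ and $g=\div(\vartheta\nabla w)$. In each tube define
$$\eta=I\big[|\nabla w|^2\big],\qquad N=\bar I\big[\vartheta|\nabla w|^2\big],\qquad\chi=\chi_{\{\eta<N(w)\}},\qquad d=\frac{\bar I[\chi-\vartheta]}{\bar I[1]}\circ w.$$
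Outside the tubes, where $\vartheta=0$, put $\chi=d=0$. The fin $\{\chi=1\}$ occupies an initial arc of each section, and by construction
\begin{equation}\label{bal}
\bar I\big[(\chi-\vartheta)|\nabla w|^2\big]=0.
\end{equation}
By \eqref{calc}, $\eta$ and $N$ are of class $H^1$, with $\nabla\eta=\nabla^\perp w+I[\Delta w]\nabla w$ and $N'=\bar I[g]$. By \eqref{K} and Lemma \ref{tubes}, $N$ vanishes near the ends which are not on $\Gamma_0$.

\smallskip\noindent{\it The volume.}
On a section, $(\kappa-1)|\nabla w|^2$ and $G$ differ by a constant. So \eqref{bal} gives, on almost every section,
$$|d|\leq C\,\frac{\bar I[|\chi-\vartheta|]}{\bar I[1]}\int_{\Lambda_t}|\nabla G|\,d\sigma.$$
The quotient is at most $1$. If $\Lambda_t$ does not meet $M$, then $\theta\equiv0$ or $\theta\equiv1$ on it, and the quotient is at most $C(1-s)$. By \eqref{Ih},
$$\|d\|_2\leq Ch(\omega+1-s)\leq Ch\omega.$$
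Hence, for small $h$, the volume $\int\chi=sm+\int d=m-mh\sqrt\omega+O(h\omega)$ lies in $(0,m)$.

\smallskip\noindent{\it The flux.}
In each tube let $\psi=\min\{\eta,N(w)\}-I[\vartheta|\nabla w|^2]$. This $H^1$ function vanishes on both walls and near the ends which are not on $\Gamma_0$. By \eqref{calc},
$$\nabla\psi=(\chi-\vartheta)\nabla^\perp w+\psi_1\nabla w,\qquad\psi_1=\chi I[\Delta w]+(1-\chi)N'(w)-I[g].$$
Define
$$p=k_\vartheta\nabla w-(\kappa-1)\nabla^\perp\psi+b\,I[\chi-\vartheta-d]\,\nabla^\perp w,$$
the last two terms being zero outside the tubes. We test the three terms against $\nabla z$, where $z$ is smooth and vanishes near $\overline{\Gamma_0}$. Such functions are dense in $V$.
\begin{itemize}
\item Since $k_\vartheta=sk_\theta+1-s$ and $\partial_nw=0$ on $\Gamma_n$, the first gives $\int(sf_\theta-(1-s)\Delta w)z$.
\item The second gives zero, by the boundary values of $\psi$.
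\item Since $\bar I[\chi-\vartheta-d]=0$, integration by parts along the sections shows that the third gives $-b\int(\chi-\vartheta-d)z$.
\end{itemize}
Therefore \eqref{flux} holds with
\begin{equation}\label{res}
r=(1-s)(f_\S+\Delta w)-bd,\qquad\|r\|_2=o(h).
\end{equation}

We can also write
$$p=k_\chi\nabla w+\gamma\nabla^\perp w,\qquad\gamma=-(\kappa-1)\psi_1+bI[\chi-\vartheta-d],$$
and $\|\gamma\|_2\leq Ch$ by \eqref{Ih}. By \eqref{bal}, $\int k_\chi|\nabla w|^2=\int k_\vartheta|\nabla w|^2\leq J_*$. The two components of $p$ are orthogonal, so
\begin{equation}\label{energy}
\|k_\chi^{-1/2}p\|_2^2\leq J_*+Ch^2.
\end{equation}

\smallskip\noindent{\it The heat crossing the interface.}
If $\chi(x)=1$, then $\chi=1$ on $\Lambda^-(x)$. Using $(\kappa-1)g=-s(f_\theta+\Delta w)$, we find $\gamma=I[r-f_\O-\kappa\Delta w]$ on $\{\chi=1\}$. On this set it follows that
\begin{equation}\label{cross}
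\frac{p\cdot\nabla\eta}{|\nabla w|^2}=I[r-f_\O],\qquad
\frac{p\cdot\nabla(N(w)-\eta)}{|\nabla w|^2}=\kappa N'(w)+I[f_\O-r],\qquad
\frac{p\cdot\nabla w}{|\nabla w|^2}=\kappa.
\end{equation}
For $\delta>0$ define
$$\zeta_\delta=\min\Big\{1,\ \frac\eta\delta,\ \frac{(N(w)-\eta)_+}\delta,\ \frac w\delta\Big\}$$
in the tubes, and $\zeta_\delta=0$ elsewhere. This function vanishes on the boundary of each tube. So $\zeta_\delta\in H^1_0(\Omega)$, and $\zeta_\delta\to\chi$ in $L^1$ as $\delta\to0$. Its gradient is carried by the three layers of the fins on which $\eta<\delta$, $N(w)-\eta<\delta$ or $w<\delta$. We integrate over them using $|\nabla w|^2dx=dt\,d\eta$.

On each section the first two layers have width at most $\delta$ in the variable $\eta$, and $|\nabla\eta|+|\nabla(N(w))|\leq C(1+\bar I[|\Delta w|+|g|])$. The third layer has area at most $Ch\delta$ in each tube. There are at most $C/h$ tubes, so
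\begin{equation}\label{per}
\int_\Omega|\nabla\zeta_\delta|\leq C_1/h,
\end{equation}
with $C_1$ independent of $h$ and $\delta$.

We now estimate $\int|p\cdot\nabla\zeta_\delta|$ as $\delta\to0$ with $h$ fixed. We use \eqref{cross}, dominated convergence, and the continuity of $I[\cdot]$ along almost every section. The contribution of the first layer tends to zero, because $I[\cdot]$ vanishes at the start of the section. The upper limit of the contribution of the second layer is at most
$$\sum_\T\int\big|\kappa N'+\bar I[\chi(f_\O-r)]\big|\,dt=\sum_\T\int\big|\bar I[s\mu_\Omega+f_\O d-\chi r]\big|\,dt\leq|\mu|(\Omega)+f_\O\|d\|_1+\|r\|_1.$$
By \eqref{bal} and \eqref{mu}, the third layer contributes at most
$$\frac\kappa\delta\int_{\{w<\delta\}}\chi|\nabla w|^2\leq\frac\kappa\delta\int_{\{w<\delta\}}\theta|\nabla w|^2\leq\big\langle\mu,(1-w/\delta)_+\big\rangle.$$
Since $w>0$ in $\Omega$, the upper limit of this quantity is at most $|\mu|(\partial\Omega)$. Altogether,
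\begin{equation}\label{Q}
\limsup_{\delta\to0}\int_\Omega|p\cdot\nabla\zeta_\delta|\leq Q+o(h).
\end{equation}

\step{Step 8: Conclusion.}

Fix $\varepsilon>0$, and set $A=Q+(C_1+1)\varepsilon$, $h=2A/(\varepsilon P)$ and $\alpha=\varepsilon h$. Then $A/\alpha=P/2$. By \eqref{res}, \eqref{per} and \eqref{Q}, Lemma \ref{corr} applies for all large $P$. With \eqref{energy} it gives
$$J_P\leq J_*+o(h)+\frac{RA^2}P.$$
Since $hP$ is constant, $\limsup P(J_P-J_*)\leq RA^2$. Letting $\varepsilon\to0$ gives the upper bound in \eqref{law}. In particular $J_P\to J_*$, which together with Step 4 proves (i). Applying \eqref{low} to sets with $\Per(\O)\leq P$ and $J(\O)\leq J_P+P^{-2}$ gives the lower bound in \eqref{law}, and (ii) follows.

Let $\O_P$ be as in (iii). Step 4 shows that $\chi_{\O_P}\rightharpoonup\theta$. Let $\nu_P$ be the length measure on $\partial\O_P$ divided by $P$, which has mass at most one, and let $q_P=P|[w_{\O_P}]|/R$. By \eqref{gap}, \eqref{law} and \eqref{tomu},
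$$\limsup\int q_P^2\,d\nu_P\leq Q^2,\qquad\liminf\int q_P\,d\nu_P\geq Q.$$
Expanding the square gives $\int(q_P-Q)^2d\nu_P\to0$, which is the last assertion of (iii). By \eqref{tomu}, every weak limit of $q_P\nu_P$ dominates $|\mu|$. Its mass is at most $Q$, so it equals $|\mu|$. Hence $Q\nu_P\rightharpoonup|\mu|$, and Theorem \ref{main} is proved.\fin

\section{Numerical values}\label{S3}

We evaluate the formulas of Section \ref{S23} for the values $\kappa=100$ and $m=0.1$ of the optimization test in \cite{ADEJM}. No discretization is involved. We normalize $f_\S=1$; in general $J_*$ and $Q^2$ are proportional to $f_\S^2$.

\begin{center}
\begin{tabular}{l|ccccc}
&fin height $y_0$&$\theta(0)$&$J_*$&$Q$&interface at $\Gamma_0$\\\hline
$c=1$, $L=0$&0.954&0.210&0.0230&1.83&52.7\%\\
$c=0$, any $L$&0.963&0.186&0.0200&1.72&50\%
\end{tabular}
\end{center}

In the first case $J=1/3$ without conductor, and the coefficient of $R/P$ in \eqref{law} is $Q^2\approx3.34$.

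To compare with a single disc of radius $r_0$ in this case, take in \eqref{wO} the function $z(x_2)$ with $z(0)=0$, $z'=0$ on the horizontal strip containing the disc, and $z'=1-x_2$ elsewhere. This gives $J\geq(1-2r_0)^3/3$, which exceeds $0.088$ when $\pi r_0^2=0.1$. Whatever its position and whatever $R$, the disc therefore has a charging time more than $3.8$ times the value $J_*$ approached by the fins.

\end{document}
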